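# How Often Must Each Frequency Be Transmitted? Thresholds for Blockwise Recovery in Frequency Agile Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency agile radar (FAR) reconstructs extended targets by block sparse recovery, and its blocks are redundant when only $R$ of the available frequencies are used. The required number of pulses is usually read from a Gaussian phase transition curve, which sees the hopping code only through $R$. For $K$ targets and many frequencies, that curve gives $2KR$ pulses. In this article, we ask how often each frequency has to be transmitted. We answer for the FAR matrix itself, with $K$ fixed, $R$ growing, and small fractional bandwidth. If all frequencies are used as equally as possible, in random order, the transition is at $(2K-\frac12+O(1/K))R$ pulses. Thus, beyond an absolute value of $K$, a common number $L$ of pulses per frequency suffices exactly when $L\ge 2K$. If the frequencies are drawn independently, the transition moves to $R\log R+(K-1)R\log\log R$, and we find the limiting success probability throughout its window. Finally, no code recovers point targets reliably with a limiting average below $2K-1$ pulses per frequency.

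## I. INTRODUCTION

An FAR changes its carrier from pulse to pulse. Its echoes obey $y=\sum_q\Theta_qx_q$, where $x_q$ is the range profile in the $q$th of $N$ Doppler bins. When only $R$ of the $M$ available frequencies are transmitted, each block $\Theta_q$ has rank $R$, and only the contributions $\Theta_qx_q$ can be identified. Li, Huang, Liu, Wang, and Eldar [1] studied their recovery by the program of [2], [3],

$$P'_{\ell_{2,1}}:\quad \min_x\ \sum_q\|\Theta_qx_q\|\quad\text{s.t.}\quad y=\sum_q\Theta_qx_q. \tag{1}$$

They derived a phase transition curve for uniformly random subspaces, extending [4], and applied it to FAR with the support of simulations.

This curve does not record how the pulses are divided among the frequencies. Yet two divisions appear in [1]: the analysis draws the frequencies at random, whereas the field experiment gives each of 16 frequencies exactly four pulses and observes two targets. We ask whether the difference matters, and how many pulses a frequency needs. As in that experiment, we consider few targets and many frequencies.

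Earlier results do not settle this. For independent codes, Wang et al. [5] guaranteed recovery of order $N/(M\log MN)$ extended targets, neglecting the dependence of the Doppler shift on the carrier. Chen et al. [6] proved the Gaussian transition for randomly sampled Fourier matrices, which corresponds to one frequency and $K$ proportional to $N$. For dense Gaussian matrices with long blocks, the factor two in $2KR$ is classical [7], [8]. Monajemi and Donoho [9] showed that block diagonal matrices can do worse than dense ones.

The closest methods come from multichannel recovery. Eldar and Rauhut [10] used a least squares dual certificate. Heckel and Bölcskei [11] allowed a different matrix in each channel and obtained, for independent random coefficients, a sufficient condition averaged over the channels. We use their certificate. Our task is to evaluate it sharply for FAR, with deterministic range profiles, and to prove a matching converse. For Gaussian channels, other decoders need only about $K$ measurements per channel [12]; all thresholds below concern (1).

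The main contributions are as follows.

1. For balanced random codes, we locate the transition to within $O(1/K)$ pulses per frequency. It has no logarithmic factor, and for large $K$ it lies about half a pulse per frequency below the Gaussian curve.
2. For independent codes, we determine the limiting success probability. The Gaussian curve underestimates the required number of pulses by an unbounded factor.
3. We prove a nonasymptotic lower bound for every code. It shows that balanced random codes are within $\frac12+O(1/K)$ pulses per frequency of the optimum.

Section II gives the model. Section III states the results and derives them from two propositions, which are proved in the appendices. Section IV discusses waveform design, and Section V concludes.

We write $e(x)=\exp(2\pi\mathrm jx)$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to the integers. The conjugate transpose, pseudoinverse, operator norm, and smallest singular value of $A$ are $A^{\mathrm H}$, $A^\dagger$, $\|A\|$, and $\sigma(A)$. "With high probability" (w.h.p.) means with probability tending to one. Unnumbered positive constants $C,\kappa$ may change from line to line.

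## II. PRELIMINARY KNOWLEDGE

### A. Signal Model of FAR

Let $\mathcal N=\{0,\dots,N-1\}$, and let $\mathcal R\subset\{0,\dots,M-1\}$ contain $R$ frequencies. A *hopping code* consists of disjoint sets of time slots $T_c\subset\mathcal N$, $c\in\mathcal R$. Put $L_c=|T_c|$ and $n=\sum_cL_c$, and assume $R\le n\le N$. As in [1, Eq. (14)],

$$[\Theta_q]_{t,p}=e\Big(\frac{pc}{M}+\frac{\epsilon_c\,qt}{N}\Big),\qquad t\in T_c,\quad \epsilon_c=1+\frac{c\,\Delta f}{f_0}, \tag{2}$$

where $f_0$ is the initial carrier and $\Delta f$ is the frequency step. Thus $1\le\epsilon_c\le1+\beta$, where $\beta=M\Delta f/f_0$ is the fractional bandwidth. We consider two random codes.

- **Balanced code:** Each $L_c$ is $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$, and the code is uniform among all such codes.
- **Independent code:** A uniform set of $n$ slots is chosen, and each slot receives an independent uniform frequency.

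The scene is independent of the code and contains $K\ge2$ targets. Target $k$ has a uniform Doppler index $q_k\in\mathcal N$ and range profile $e(\vartheta_k)\xi_k$. Here $\xi_k\in\mathbb C^M$ is deterministic, $\vartheta_k$ is uniform on $[0,1]$, and all indices and phases are independent. The target's spectrum is

$$u_{kc}=e(\vartheta_k)\sum_p[\xi_k]_p\,e(pc/M),\qquad c\in\mathcal R,$$

and we assume $u_{kc}\ne0$. Recovery *succeeds* if the $q_k$ are distinct and every minimizer $\hat x$ of (1) satisfies $\Theta_q\hat x_q=\Theta_qx_q$ for all $q$.

Our asymptotic regime is

$$K\text{ fixed},\quad N\to\infty,\quad\beta\to0,\quad \mu\log N\to0,\qquad \mu:=\max_{k,c}\frac{|u_{kc}|^2}{\sum_{c'}|u_{kc'}|^2}. \tag{3}$$

For point targets $\mu=1/R$, so the last condition says $R/\log N\to\infty$. We allow $n=N$ and arbitrary target strengths. We also allow $\beta N\to\infty$, so the factor $\epsilon_c$ cannot be dropped from (2).

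The curve in [1, Eq. (16)] is

$$N_*=\inf_{\tau\ge0}\Big\{KR+\frac{K\tau^2}2+\frac{N-K}2\,\mathbb E(\|g\|-\tau)_+^2\Big\},$$

with $g$ standard Gaussian in $\mathbb R^{2R}$. Under (3), $N_*=(2K+o(1))R$. The upper bound follows by taking $\tau=\sqrt{2R}+\sqrt{2\log N}$, and the lower bound follows from Jensen's inequality.

### B. Dual Certificates

For each frequency with $L_c\ge1$, define

$$a_c(q)=\big(e(\epsilon_cqt/N)\big)_{t\in T_c},\qquad F_c=[a_c(q_1),\dots,a_c(q_K)],$$

$$v_{kc}=\frac{\sqrt{L_c}\,u_{kc}}{(\sum_{c'}L_{c'}|u_{kc'}|^2)^{1/2}},\qquad v_c=(v_{kc})_{k\le K}.$$

A *certificate* is a family of vectors $\lambda_c$ with $F_c^{\mathrm H}\lambda_c=v_c$. Its *response* in bin $q$ is

$$Q(q)=\sum_c|a_c(q)^{\mathrm H}\lambda_c|^2.$$

**LEMMA 1.**

1. If recovery succeeds, some certificate has $Q(q)\le1$ for all $q$.
2. If all $F_c$ have rank $K$ and some certificate has $Q(q)<1$ in every nontarget bin, recovery succeeds.
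3. If some $F_c$ with $L_c\ge1$ has rank below $K$, recovery fails almost surely.

**PROOF.** The variables $w_{qc}=\sqrt{L_c}\sum_p[x_q]_pe(pc/M)$ can take arbitrary values. They determine $\Theta_qx_q$, and $\|\Theta_qx_q\|=\|w_q\|$. Hence (1) minimizes $\sum_q\|w_q\|$ with the vectors $\sum_qw_{qc}a_c(q)$ prescribed.

The condition in part 1 is the subgradient condition for optimality of the true $w$. Under the strict inequalities, every minimizer vanishes in the nontarget bins, and the rank condition then determines it. Finally, if $F_cb=0$ with $b\ne0$, a certificate requires $b^{\mathrm H}v_c=0$. This has probability zero over the phases. ∎

## III. RECOVERY THRESHOLDS OF $P'_{\ell_{2,1}}$

### A. Main Results

*1) The Thresholds:* We begin with balanced codes.

**THEOREM 2.** There is an absolute constant $C_0$ with the following property. Assume (3), use the balanced code, and let $n/R\to\ell<\infty$.

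1. If $\ell>2K-\frac12+C_0/K$, recovery succeeds w.h.p.
2. If $\ell<2K-\frac12-C_0/K$, or if $\ell\le2K-1$, recovery fails w.h.p.

In particular, suppose that $K>2C_0$ and every frequency is transmitted $L$ times. Then the success probability tends to one if $L\ge2K$, and to zero otherwise.

Independent codes behave differently.

**THEOREM 3.** Assume (3), use the independent code, and let

$$n/R-\log R-(K-1)\log\log R\to x\in[-\infty,\infty].$$

Then the success probability tends to $\exp\big(-e^{-x}/(K-1)!\big)$.

The next bound holds for all $N$ and $\beta$.

**THEOREM 4.** Fix any code that uses all $R$ frequencies. Suppose that $|u_{kc}|$ does not depend on $c$, as for point targets. If $n<KR$, recovery fails almost surely. If $KR\le n\le(2K-1)R$, then

$$\mathbb P(\text{failure})\ge\frac12\Big(\frac{2K-1-n/R}{K}\Big)^2.$$

*2) The Random Phase Model:* Theorems 2 and 3 rest on a comparison of $F_c$ with an $L\times K$ matrix $Z$ whose entries are independent and uniform on the unit circle. Denote its rows by $r_l$. For $m\in\mathbb Z^K$, put $r_l^m=\prod_kZ_{lk}^{m_k}$ and $\chi_m=(r_l^m)_{l\le L}$. Define

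$$V(L)=\mathbb E\operatorname{tr}(Z^{\mathrm H}Z)^{-1},\qquad V_k(L,m)=\mathbb E\big|[Z^\dagger\chi_m]_k\big|^2.$$

The first quantity governs the response in a typical bin. The second governs intermodulation bins such as $2q_1-q_2$, whose columns are functions of the target columns. The available margin is only of order $1/L$, so both quantities are needed to a higher accuracy.

**PROPOSITION 5.** Let $L\ge K\ge2$ and $d=L-K+1$. Then $V(L)>K/d$. There are absolute constants $L_0\ge4$ and $C_1$ such that, for $L\ge\max(2K-1,L_0)$,

$$\Big|V(L)-\frac Kd-\frac{K(K-1)}{Ld^2}\Big|\le\frac{C_1}{L^2}, \tag{4}$$

and, for every $m\in\mathbb Z^K$ other than the standard basis vectors,

$$\sum_{k=1}^K\Big|V_k(L,m)-\frac{V(L)}K\Big|\le\frac{C_1}{L^2}. \tag{5}$$

**PROOF.** See Appendix A. ∎

*3) Transfer to the FAR Matrix:* The second proposition makes the comparison simultaneously in all Doppler bins.

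**PROPOSITION 6.** Fix $L\ge K\ge2$, and let $N\to\infty$ and $\beta\to0$. Give the frequencies in a set $\mathcal R'\subset\mathcal R$ disjoint sets of $L$ slots, uniformly at random. Let $v_c\in\mathbb C^K$ be deterministic, with

$$\sum_c|v_{kc}|^2\le1\ \text{ for all }k,\qquad\max_c\|v_c\|^2=o(1/\log N).$$

All sums over $c$, including the one defining $Q$, run over $\mathcal R'$. Put $\rho=K^{-1}\sum_c\|v_c\|^2$, and fix $\eta>0$ and $V'<V(L)$.

1. If $L\ge\max(2K-1,L_0)$, then w.h.p. all $F_c$ have rank $K$, and the certificate $\lambda_c=(F_c^\dagger)^{\mathrm H}v_c$ satisfies $Q(q)\le\rho V(L)+C_1/L^2+\eta$ in every nontarget bin.
2. W.h.p., every certificate satisfies $N^{-1}\sum_qQ(q)\ge\rho V'-\eta$.
3. For each $c$ and each $s\ge N^{-1/K}$, we have $\mathbb P(\sigma(F_c)\le s)\le C_{K,L}\,s$.

**PROOF.** See Appendix B. ∎

### B. Proof of Theorem 2

By passing to subsequences, assume that $L=\lfloor n/R\rfloor$ is constant, and put $\theta=\ell-L\in[0,1]$. If $L<K$, then $\ell\le K$, and Lemma 1 gives failure. Assume therefore that $L\ge K$.

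The frequencies with $L+1$ pulses form a uniform subset of $\mathcal R$. Their share of $\sum_c|u_{kc}|^2$ has mean tending to $\theta$ and variance at most $\mu$. Hence, for every $k$,

$$\sum_{c:\,L_c=L+1}|v_{kc}|^2\to\theta':=\frac{\theta(L+1)}\ell$$

in probability. Also $\|v_c\|^2\le2K\mu$. Set

$$\bar V=(1-\theta')V(L)+\theta'V(L+1),$$

omitting terms of weight zero. Condition on the counts and phases, and apply Proposition 6 to each of the two groups of frequencies. By Lemma 1:

- Recovery fails w.h.p. if $\bar V>1$.
- Recovery succeeds w.h.p. if $L\ge\max(2K-1,L_0)$ and $\bar V+2C_1/L^2<1$.

If $\ell\le2K-1$, every count of positive weight is at most $2K-1$. The first assertion of Proposition 5 gives $\bar V>1$, so recovery fails.

Now let $K$ exceed a sufficiently large absolute constant $K_1$. By (4),

$$V(2K-1)=1+\frac1{2K}+O(K^{-2}),\qquad V(2K)=1-\frac1{2K}+O(K^{-2}),$$

with absolute implied constants. If $L=2K-1$, then $\theta'=\theta+O(1/K)$, and therefore

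$$\bar V=1-\frac{\ell-2K+\frac12}{K}+O(K^{-2}).$$

Both claims follow in this case. The main terms in (4) decrease with $L$. Thus $L\ge2K$ gives $\bar V\le1-1/(2K)+O(K^{-2})$, and recovery succeeds.

For $K\le K_1$, (4) gives success whenever $L$ exceeds another absolute constant $L_1$. Choose $C_0\ge K_1(L_1+1)$. The hypothesis of part 1 then implies $L>L_1$, and that of part 2 implies $\ell\le2K-1$. ∎

### C. Proof of Theorem 3

Write $\ell=n/R$. First let $x=-\infty$, and let $U$ count the frequencies with exactly $K-1$ pulses. Eventually $1\le\ell\le2\log R$, so the multinomial formula gives

$$\mathbb EU\sim\frac{Re^{-\ell}\ell^{K-1}}{(K-1)!}\to\infty,\qquad \mathbb E\,U(U-1)\sim(\mathbb EU)^2.$$

Hence $U>0$ w.h.p., and recovery fails by Lemma 1.

Now let $x>-\infty$. The theorem of Erdős and Rényi [13] states that

$$\mathbb P\big(\min_cL_c\ge K\big)\to\exp\big(-e^{-x}/(K-1)!\big),$$

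where the case $x=\infty$ follows by monotonicity. Since $Re^{-\ell}\to0$, w.h.p. every frequency is used. By Lemma 1, it remains to prove that $\min_cL_c\ge K$ implies success, apart from an event of vanishing probability.

Using (4), fix $L_2\ge\max(2K-1,L_0)$ with $V(L_2)+C_1/L_2^2\le1/3$. Call a frequency *light* if $L_c<L_2$. Eventually $\ell\ge\log R$, so a given frequency is light with probability $O(R^{-1}(\log R)^{L_2-1})$. The Chernoff and Markov inequalities give the following properties w.h.p.

- All counts are at most $4\ell$. For each $k$, the frequencies with $L_c\ge\ell/2$ carry at least half of $\sum_c|u_{kc}|^2$. Consequently, $|v_{kc}|^2\le16|u_{kc}|^2/\sum_{c'}|u_{kc'}|^2$.
- There are at most $(\log R)^{L_2}$ light frequencies, and $\sum_{c\text{ light}}\|v_c\|^2\le R^{-1}(\log R)^{L_2}$.

Condition on the phases and on such counts, with $\min_cL_c\ge K$. For each frequency that is not light, keep $L_2$ of its slots at random. Use the certificate of Proposition 6 on these slots and extend it by zero. W.h.p. these frequencies have rank $K$ and together contribute at most $1/2$ in every nontarget bin.

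For the light frequencies, apply part 3 of Proposition 6 with $s=R^{-1/(2K)}$. By a union bound, w.h.p. all of them have $\sigma(F_c)>s$. Their least squares certificates contribute at most

$$L_2s^{-2}\sum_{c\text{ light}}\|v_c\|^2\le L_2R^{-1+1/K}(\log R)^{L_2}\to0$$

in every bin. Lemma 1 gives success. ∎

### D. Proof of Theorem 4

If some $L_c<K$, Lemma 1 applies. Otherwise, put $d_c=L_c-K+1$ and

$$S_c=\frac1N\sum_qa_c(q)a_c(q)^{\mathrm H},\qquad G_c=F_c^{\mathrm H}S_c^\dagger F_c.$$

The columns of $F_c$ lie in the range of $S_c$, so $G_c$ and $F_c$ have the same rank. Let $X_{kc}=1/[G_c^{-1}]_{kk}$, with $X_{kc}=0$ if $G_c$ is singular.

The columns of $(S_c^\dagger)^{1/2}F_c$ are independent and isotropic in a space of dimension at most $L_c$. If the columns other than the $k$th are linearly independent, $X_{kc}$ is the squared distance from the $k$th column to their span. Otherwise $X_{kc}=0$. Therefore $\mathbb EX_{kc}\le d_c$.

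Fix Doppler indices for which all $G_c$ are invertible. Every certificate satisfies

$$\frac1N\sum_qQ(q)=\sum_c\lambda_c^{\mathrm H}S_c\lambda_c\ge\sum_cv_c^{\mathrm H}G_c^{-1}v_c=:Y.$$

Here $Y$ is a positive semidefinite form in the independent phases $e(\vartheta_k)$. Since $|v_{kc}|^2=L_c/n$, its mean is

$$\tau=\sum_{k,c}\frac{L_c}{nX_{kc}}.$$

Its variance is the sum of the squared moduli of its off-diagonal coefficients, which is at most $\tau^2$. By the Paley–Zygmund inequality, the conditional failure probability is at least $\frac12(1-1/\tau)_+^2$. If some $G_c$ is singular, this bound holds with $1/\tau=0$, by Lemma 1.

As a weighted harmonic mean, up to a constant factor, $1/\tau$ is concave and nondecreasing in the $X_{kc}$. Also $L\mapsto L/(L-K+1)$ is convex. Thus

$$\mathbb E\,\frac1\tau\le\Big(\frac Kn\sum_c\frac{L_c}{d_c}\Big)^{-1}\le\frac{n/R-K+1}K.$$

Applying Jensen's inequality to $z\mapsto(1-z)_+^2$ completes the proof. ∎

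## IV. DISCUSSIONS

Suppose that all $N$ slots are used. By Theorem 3, an independent code supports only $(1+o(1))N/\log N$ frequencies. By Theorem 2, a balanced code supports $N/(2K-\frac12+O(1/K))$. The tradeoff in [1] between range information and recovery therefore depends strongly on the code. For fixed $K$, a logarithm in guarantees such as [5] is unavoidable, and it disappears when the frequencies are shuffled instead of drawn independently.

When all counts equal $L$, each $\Theta_q\Theta_q^{\mathrm H}$ is $LM$ times a projection. Ordinary $\ell_{2,1}$ minimization then returns the same block contributions as (1), so Theorem 2 covers it as well. When $R=M$, blockwise recovery is elementwise recovery.

We have not made $C_0$ explicit, so Theorem 2 does not identify the exact threshold for small $K$. For $K=2$, its proof gives a better lower bound. The trace defining $V(3)$ has the law of $6/(9-|1+e(a)+e(b)|^2)$ with $a,b$ uniform, and this function is not integrable at the origin. Hence $V(3)=\infty$, and every $\ell<4$ fails. The ratio four used in the field experiment of [1] is the smallest that this argument does not exclude. We do not prove that it suffices.

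## V. CONCLUSION

With few targets and many frequencies, the rank of the FAR blocks does not determine the recovery threshold. Balanced random codes need $2K-\frac12+O(1/K)$ pulses per frequency and are nearly optimal among all codes. Independent codes must wait until their rarest frequency has appeared $K$ times. These results concern noiseless, on-grid scenes, and the two asymptotic theorems keep $K$ fixed.

## APPENDIX A
## PROOF OF PROPOSITION 5

All constants in this appendix are absolute.

### A. A Negative Moment Bound

**LEMMA 7.** If $L$ is sufficiently large and $1\le K\le3L/4$, then $\mathbb E\,\sigma(Z)^{-16}\le CL^{-8}$.

**PROOF.** We split the unit sphere into nearly sparse and spread vectors, as in [14]. Outside an event of probability $Ce^{-\kappa L}$, we have $\|Z\|\le C_2\sqrt L$, and distinct columns have inner products of modulus at most $L/6$. The first fact is the sub-Gaussian norm bound [15, Th. 5.39], applied to the real and imaginary parts. The second follows from Hoeffding's inequality.

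On this event, $\|Zb\|^2\ge L\|b\|^2/2$ for all 4-sparse $b$. For a small absolute $\delta>0$, it follows that $\|Zb\|\ge\sqrt L/2$ for every unit $b$ whose norm outside its four largest coordinates is at most $\delta$.

Consider any other unit $b$. Five independent indices drawn with probabilities $|b_k|^2$ are distinct with probability at least $\delta^8$. Hence the fifth elementary symmetric function of the $|b_k|^2$ is at least $\delta^8/120$. The Bessel function satisfies $|J_0(x)|\le(1+\kappa x^2)^{-1/4}$. The characteristic function of $r_lb$ at $\xi\in\mathbb R^2$ therefore has modulus

$$\prod_k|J_0(|b_k|\|\xi\|)|\le(1+\kappa\|\xi\|^{10})^{-1/4}.$$

This is integrable, so $r_lb$ has density at most $C$. Thus $\mathbb P(\|Zb\|\le2C_2s\sqrt L)\le(Cs)^{2L}$.

These vectors $b$ have an $s$-net of size at most $(3/s)^{2K}$. A union bound with a small absolute $s$, combined with the first case, gives

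$$\mathbb P(\sigma(Z)\le\kappa\sqrt L)\le Ce^{-\kappa L}. \tag{6}$$

It remains to control the exceptional event. The quantity $X_k=1/[(Z^{\mathrm H}Z)^{-1}]_{kk}$ is the squared distance from the $k$th column $z$ to the span of the others. Hence $X_k\ge\|Uz\|^2$ for a $33\times L$ matrix $U$ with orthonormal rows, independent of $z$.

By the Cauchy–Binet formula, some $33\times33$ submatrix of $U$ has determinant of modulus at least $L^{-17}$. Its singular values are at most one, so each is at least $L^{-17}$. Given the other entries of $z$, the event $\|Uz\|\le s$ confines each of the 33 corresponding entries to a disc of radius $L^{17}s$. Therefore $\mathbb P(X_k\le s^2)\le(L^{17}s)^{33}$.

Since $\sigma(Z)^{-2}\le\sum_k1/X_k$, we obtain $\mathbb E\,\sigma(Z)^{-32}\le L^C$. Together with (6) and the Cauchy–Schwarz inequality, this proves the lemma. ∎

### B. Proof of the Lower Bound and of (4)

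Write $X=X_1=z^{\mathrm H}Pz$, where $P$ projects onto the orthogonal complement of the other columns. Almost surely $P$ has rank $d$. Thus $V(L)=K\,\mathbb E[1/X]$ and $\mathbb E[X\mid P]=d$. The variable $X$ is continuous in $z$ and vanishes when $z$ equals another column. Jensen's inequality is therefore strict, and $V(L)>K/d$.

Now let $L\ge\max(2K-1,L_0)$, so that $d\ge L/2$. Put $Y=X-d=z^{\mathrm H}P_0z$, where $P_0$ is the off-diagonal part of $P$. Note that $\|P_0\|\le1$. Expanding in the independent phases gives

$$\mathbb E[Y^2\mid P]=d-\sum_lP_{ll}^2,\qquad \mathbb E[Y^3\mid P]=2\operatorname{tr}P_0^3=O(L).$$

Moreover, $Y$ is the sum of the martingale differences $2\operatorname{Re}(\bar z_l\sum_{i<l}P_{li}z_i)$. Their eighth moments are bounded by Khintchine's inequality, so Burkholder's inequality gives $\mathbb EY^8\le CL^4$. We use the identity

$$\frac1X=\frac1d-\frac Y{d^2}+\frac{Y^2}{d^3}-\frac{Y^3}{d^4}+\frac{Y^4}{d^4X}.$$

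Since $1/X\le\sigma(Z)^{-2}$, Lemma 7 and the Cauchy–Schwarz inequality yield

$$\mathbb E\frac1X=\frac1d+\frac{d-L\,\mathbb EP_{11}^2}{d^3}+O(L^{-3}). \tag{7}$$

In the same way,

$$\mathbb E\Big(\frac1X-\frac1d\Big)^2=\mathbb E\frac{Y^2}{d^2X^2}\le CL^{-3}. \tag{8}$$

By symmetry, $\mathbb EP_{11}=d/L$. Also $P_{11}=1/(1+rBr^{\mathrm H})$, where $r$ is the first row of the other $K-1$ columns and $B$ is the inverse Gram matrix of their remaining rows. Hence

$$\operatorname{var}P_{11}\le\operatorname{var}(rBr^{\mathrm H})\le\mathbb E\operatorname{tr}B^2+\operatorname{var}(\operatorname{tr}B)\le\frac{CK}{L^2}+\frac{CK^2}{L^3}.$$

The last step uses Lemma 7 and the estimate (8) for an $(L-1)\times(K-1)$ matrix, where the same proof applies. Thus $L\,\mathbb EP_{11}^2=d^2/L+O(1)$. Substitution into (7) proves (4).

### C. Proof of (5)

Let $\Sigma$ be the diagonal matrix of the signs of $V_k(L,m)-V(L)/K$, and put $\Gamma=(Z^\dagger)^{\mathrm H}\Sigma Z^\dagger$. The left side of (5) equals

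$$\mathbb E[\chi_m^{\mathrm H}\Gamma\chi_m-\operatorname{tr}\Gamma]=L(L-1)\,\mathbb E[r_1^{-m}r_2^{m}\,\Gamma_{12}]. \tag{9}$$

Multiplying $r_1$ by a unimodular scalar multiplies $\Gamma_{12}$ by that scalar. Hence (9) vanishes unless $\sum_km_k=1$. In that case $\|m\|_1\ge3$, because $m$ is not a standard basis vector. Choose a set $\mathcal I$ of at most three indices with $\sum_{k\in\mathcal I}|m_k|\ge3$.

Let $A$ consist of the first two rows of $Z$, and let $B$ be the inverse Gram matrix of the remaining rows. Define $A^\#$ by $A^\#_{kl}=1/A_{lk}$, so that $A^\#=A^{\mathrm H}$ for unimodular entries. By the Woodbury identity, $\Gamma_{12}$ is the $(1,2)$ entry of

$$(I+W)^{-1}AB\Sigma BA^\#(I+W)^{-1},\qquad W=ABA^\#. \tag{10}$$

Condition on everything except the entries $A_{lk}$ with $k\in\mathcal I$. We bound (9) by continuing (10) analytically in these entries. Put

$$\Lambda=L\|B\|\ge1,\qquad\zeta=\frac{\sqrt L}{20\Lambda}.$$

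Suppose that $\zeta\ge1$, and let the free entries range over $\zeta^{-1}\le|A_{lk}|\le\zeta$. If $A_0$ is $A$ with those entries set to zero, then

$$\|W-A_0BA_0^{\mathrm H}\|\le\|B\|\big(2\sqrt{12L}\,\zeta+6\zeta^2\big)\le\tfrac12.$$

The matrix $A_0BA_0^{\mathrm H}$ is positive semidefinite, so $\|(I+W)^{-1}\|\le2$. Thus (10) is analytic on this product of annuli, with norm at most $C\Lambda^2/L$.

Up to a unimodular factor, the conditional expectation of $r_1^{-m}r_2^m\Gamma_{12}$ is a Laurent coefficient of $\Gamma_{12}$. The absolute values of its exponents sum to at least six. Cauchy's estimate bounds it by

$$C\Lambda^2L^{-1}\zeta^{-6}\le C\Lambda^8L^{-4}.$$

If $\zeta<1$, the same bound follows from $|\Gamma_{12}|\le C\Lambda^2/L$, which holds for unimodular entries. Lemma 7 gives $\mathbb E\Lambda^8\le C$, so (9) is at most $C/L^2$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 6

From now on, unnumbered constants may depend on $K$ and $L$.

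### A. Preliminary Facts

Let $\mathbf q=(q_1,\dots,q_K)$ and $\omega=\sqrt{\beta+1/N}$. For fixed $m\ne0$, the variable $m\cdot\mathbf q/N$ is asymptotically uniform modulo one. Hence, if $J_N\to\infty$ slowly enough, the event

$$\mathcal G=\big\{\|m\cdot\mathbf q/N\|_{\mathbb T}\ge\omega\ \text{ whenever }0<\|m\|_\infty\le2J_N\big\}$$

holds w.h.p. Put $D(x)=N^{-1}\sum_{t\in\mathcal N}e(tx)$, and recall that

$$|D(x)|\le\min\Big(1,\frac{|\sin\pi Nx|}{2N\|x\|_{\mathbb T}}\Big). \tag{11}$$

For the next two lemmas, let $t_1,\dots,t_L$ be independent uniform slots and let $\epsilon\in[1,1+\beta]$. Set $F_{lk}=e(\epsilon q_kt_l/N)$ and $a_l=e(\epsilon qt_l/N)$. The slots of one frequency have this law conditioned on being distinct, an event of probability $1-O(1/N)$. Both lemmas therefore apply to $F_c$ and $a_c(q)$.

**LEMMA 8.** For $\mathbf q\in\mathcal G$ and a nontarget bin $q$, there are a vector $m(q)\in\mathbb Z^K$ and a number $\gamma=\gamma(q,\epsilon)$, $|\gamma|\le1$, with the following properties. The vector $m(q)$ is not a standard basis vector and does not depend on $\epsilon$. For every fixed continuous $G$ and $l\ne l'$,

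$$\mathbb E_tG(F)=\mathbb EG(Z)+o(1),$$

$$\mathbb E_t[G(F)a_l\bar a_{l'}]=|\gamma|^2\,\mathbb E\big[G(Z)\,r_l^{m(q)}r_{l'}^{-m(q)}\big]+o(1),$$

uniformly in $\mathbf q$, $q$, and $\epsilon$.

**PROOF.** On $\mathcal G$, at most one $m$ with $\|m\|_\infty\le J_N$ satisfies $\|(q-m\cdot\mathbf q)/N\|_{\mathbb T}<\omega/2$. If it exists and is not a standard basis vector, take it as $m(q)$, and put $\gamma=D(\epsilon(q-m\cdot\mathbf q)/N)$. Otherwise, put $m(q)=0$ and $\gamma=0$. We claim that, for every fixed $m$,

$$D(\epsilon\,m\cdot\mathbf q/N)=\mathbf 1_{m=0}+o(1),\qquad D(\epsilon(q-m\cdot\mathbf q)/N)=\gamma\mathbf 1_{m=m(q)}+o(1).$$

Since $\beta=o(\omega)$ and $N\omega\to\infty$, this follows from (11), except when $m$ is the $k$th basis vector and $\|(q-q_k)/N\|_{\mathbb T}<\omega/2$. In that case $h=q-q_k$ satisfies $0<|h|<\omega N/2$, because $\|q_k/N\|_{\mathbb T}\ge\omega$. As $|\sin\pi\epsilon h|\le\pi\beta|h|$, (11) gives $|D(\epsilon h/N)|\le2\beta$.

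By independence of the slots, the claim proves the lemma for Laurent monomials $G$. Uniform approximation extends it to continuous $G$. ∎

There may be order $N$ frequencies, and a single singular $F_c$ prevents recovery. We therefore also need a tail bound with error $o(1/N)$.

**LEMMA 9.** For $s\ge N^{-1/K}$, we have $\mathbb P(\sigma(F)\le s)\le Cs$. If $L-K+1\ge\max(K,3)$, then, uniformly in $\epsilon$ and $s\ge N^{-1/2}$,

$$\mathbb P(\sigma(F)\le s,\ \mathcal G)\le Cs^3+o(1/N). \tag{12}$$

**PROOF.** See Appendix C. ∎

The first assertion is part 3 of Proposition 6.

Finally, we use Maurey's martingale argument for permutations (see [16]). Suppose that $g_c$ depends only on $T_c$, with $0\le g_c\le b\|v_c\|^2$ for a fixed $b$. Reveal the slots one at a time, ordering the frequencies by decreasing $\|v_c\|$. Transposing two possible values of the current slot changes that slot and at most one later slot. The corresponding martingale difference is thus at most $2b\|v_c\|^2$. Since $\sum_c\|v_c\|^4=o(1/\log N)$, Azuma's inequality gives

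$$\mathbb P\Big(\Big|\sum_c(g_c-\mathbb Eg_c)\Big|>\eta/3\Big)=o(1/N). \tag{13}$$

### B. Proof of Part 1

Fix $s>0$. Let $\psi\in[0,1]$ be a continuous function of $\sigma(F)$ that equals zero below $s/2$ and one above $s$. Condition on $\mathbf q\in\mathcal G$, and let $q$ be a nontarget bin. By Lemma 8, with $m=m(q)$,

$$\mathbb E_t[\psi\,(F^\dagger a)(F^\dagger a)^{\mathrm H}]=(1-|\gamma|^2)\,\mathbb E[\psi\,(Z^{\mathrm H}Z)^{-1}]+|\gamma|^2\,\mathbb E[\psi\,(Z^\dagger\chi_m)(Z^\dagger\chi_m)^{\mathrm H}]+o(1).$$

Both expectations on the right are diagonal, by invariance under rotating the phases of the columns of $Z$. Hence $g_c=\psi(F_c)|a_c(q)^{\mathrm H}\lambda_c|^2$ satisfies

$$\mathbb E_tg_c\le\sum_k|v_{kc}|^2\Big(\frac{V(L)}K+\Big|V_k(L,m)-\frac{V(L)}K\Big|+o(1)\Big).$$

The vector $m$ is the same for all $c$, so (5) gives $\sum_c\mathbb E_tg_c\le\rho V(L)+C_1/L^2+o(1)$. Also $g_c\le4Ls^{-2}\|v_c\|^2$. By (13), w.h.p. $\sum_cg_c$ exceeds its mean by at most $\eta/3$ in all nontarget bins simultaneously.

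By (12) and a union bound, w.h.p. every $\sigma(F_c)$ exceeds $N^{-2/5}$. The part of $Q(q)$ removed by $\psi$ is at most

$$L\sum_c\|v_c\|^2\,\sigma(F_c)^{-2}\,\mathbf 1_{\sigma(F_c)\le s},$$

which does not depend on $q$. Sum (12) over dyadic scales between $N^{-2/5}$ and $s$. This shows that the expectation of the last display, restricted to $\mathcal G\cap\{\min_c\sigma(F_c)>N^{-2/5}\}$, is at most $Cs+o(1)$. By Markov's inequality, the assertion fails with probability at most $Cs/\eta+o(1)$. Letting $s\to0$ proves part 1.

### C. Proof of Part 2

Choose $s$ so small that $\mathbb E[\psi\operatorname{tr}(Z^{\mathrm H}Z)^{-1}]\ge V'$. Call $T_c$ *separated* if its distinct slots satisfy $\|(t-t')/N\|_{\mathbb T}\ge\omega$. This has probability $1-o(1)$.

The matrix $S_c$ of Section III-D has entries $D(\epsilon_c(t-t')/N)$. Thus $S_c=I+o(1)$, uniformly over separated $T_c$. Every certificate consequently satisfies

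$$\frac1N\sum_qQ(q)=\sum_c\lambda_c^{\mathrm H}S_c\lambda_c\ge(1-o(1))\sum_cg_c,$$

where now $g_c=\mathbf 1_{T_c\text{ separated}}\,\psi(F_c)\,v_c^{\mathrm H}(F_c^{\mathrm H}F_c)^{-1}v_c$.

By phase and permutation invariance, $\mathbb E[\psi\,(Z^{\mathrm H}Z)^{-1}]$ is a multiple of the identity. Lemma 8 therefore gives $\sum_c\mathbb E_tg_c\ge\rho V'-o(1)$ on $\mathcal G$. Applying (13) finishes the proof. ∎

## APPENDIX C
## PROOF OF LEMMA 9

We may assume $s\le1/K$. Put $\alpha=\epsilon\mathbf q/N$ and $d=L-K+1$. Let $z(t)$ be the row vector $(e(t\alpha_k))_{k\le K}$, and define

$$p(s)=\sup_{\|b\|=1}\mathbb P_t(|z(t)b|\le s).$$

*Step 1. Reduce to a single row:* Suppose that $\|Fb\|\le s$ for a unit $b$. The rows $z_l=z(t_l)$ are within $s$ of $z_l'=z_l-(z_lb)b^{\mathrm H}$, and the $z_l'$ span at most $K-1$ dimensions. Choose among them a basis of maximal volume. By Cramer's rule, every $z_l'$ is a combination of this basis with coefficients of modulus at most one.

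It follows that, for some set $\mathcal I$ of $K-1$ indices, every row of $F$ is within $Ks$ of the span of the rows in $\mathcal I$. Condition on those rows, and choose a unit vector annihilated by them. The other $d$ rows are independent, so a union bound gives

$$\mathbb P_t(\sigma(F)\le s)\le\binom L{K-1}p(Ks)^d. \tag{14}$$

*Step 2. Bound $p$ by an exponential sum:* For an integer $J\ge1$, let

$$\Xi_J=\sum_m|D(m\cdot\alpha)|^2,$$

where $m$ runs over the integer vectors with $\sum_km_k=0$ and $|m_k|<J$ for $k<K$. We claim that

$$p(1/J)\le C\,\Xi_J/J. \tag{15}$$

The modulus $|z(t)b|$ is a Lipschitz function of the point $\theta(t)=(t(\alpha_k-\alpha_K))_{k<K}$ of the $(K-1)$-dimensional torus. Its sublevel set at height $\delta$ has measure at most $C\delta$. To see this, take $K$ independent uniform phases and integrate first over one whose coefficient satisfies $|b_k|\ge K^{-1/2}$. If the torus is divided into cubes of side $1/(2J)$, the sublevel set at height $1/J$ therefore meets at most $CJ^{K-2}$ cubes.

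Suppose that a cube contains $\theta(t)$ for $A$ values of $t\in\mathcal N$. Take differences within the half of $\mathcal N$ containing more of these values. This gives at least $A/2$ integers $h\in[0,N/2]$ for which every coordinate of $\theta(h)$ is within $1/(2J)$ of zero. At such points, the function

$$\Phi(\theta)=\prod_{k<K}\Big|\frac1J\sum_{i=0}^{J-1}e(i\theta_k)\Big|^2$$

is bounded below by a positive constant. Its Fourier coefficients lie in $[0,J^{1-K}]$. Hence

$$\kappa A\le\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\Phi(\theta(h))\le NJ^{1-K}\Xi_J.$$

Summing over the relevant cubes proves (15).

*Step 3. Average over the Doppler indices:* Let $KJ\le N$, and consider a term $m\ne0$ of $\Xi_J$. Choose $i$ with $|m_i|=\|m\|_\infty$ and any $i'\ne i$, and put $g=\gcd(m_i,m_{i'})$.

Given the other indices, the equation $m\cdot\mathbf q=h$ restricts $q_{i'}$ to at most one residue class modulo $|m_i|/g$ and then determines $q_i$. Its probability is thus at most $2g/(|m_i|N)$. The points $\epsilon h/N$ with $|h|\le K|m_i|N$ are $1/N$-separated in an interval of length $O(|m_i|)$. By (11), the sum of $|D|^2$ over them is $O(|m_i|)$. Consequently,

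$$\mathbb E|D(m\cdot\alpha)|^2\le Cg/N.$$

For $K=2$, the sum of $g$ over $m$ is $O(J^2)$. For $K\ge3$, prescribing two coordinates leaves $O(J^{K-3})$ vectors $m$. The sum of the greatest common divisors of nonzero pairs in $[-KJ,KJ]^2$ is $O(J^2\log 2J)$. In both cases,

$$\mathbb E(\Xi_J-1)\le CJ^\nu/N,\qquad\nu=\max(2,K-\tfrac12). \tag{16}$$

*Step 4. Obtain the two bounds:* If $s\ge N^{-1/K}$, take $J=\lfloor1/(Ks)\rfloor$. Since $\nu\le K$, (16) gives $\mathbb E\,\Xi_J\le C$. The first assertion follows from (14), (15), and $p^d\le p$.

For (12), let $J$ run over the powers of two up to $1/(Ks)$, and note that $\Xi_1=1$. If every $\Xi_J\le2$, then (15) gives $p(Ks)\le Cs$. Otherwise, let $J$ be the first scale with $\Xi_J>2$. Applying (15) at $J/2$ gives $p(Ks)\le C/J$. Therefore

$$\mathbb P(\sigma(F)\le s,\ \mathcal G)\le Cs^d+C\sum_JJ^{-d}\,\mathbb P(\Xi_J>2,\ \mathcal G).$$

Since $d\ge\nu+\frac12$, (16) bounds each summand by $CJ^{-1/2}/N$. For every fixed $J$, the summand is zero for large $N$, because $\Xi_J\to1$ uniformly on $\mathcal G$. The sum over powers of two is thus $o(1/N)$. As $d\ge3$, this proves (12). ∎

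## REFERENCES

[1] Y. Li, T. Huang, Y. Liu, X. Wang, and Y. C. Eldar, "Block sparse recovery with redundant measurement matrices and its application in frequency agile radar," *IEEE Trans. Aerosp. Electron. Syst.*, 2024, doi: 10.1109/TAES.2024.3436708.

[2] A. Ganesh, Z. Zhou, and Y. Ma, "Separation of a subspace-sparse signal: Algorithms and conditions," in *Proc. IEEE ICASSP*, 2009, pp. 3141–3144.

[3] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," *IEEE Trans. Signal Process.*, vol. 60, no. 8, pp. 4094–4107, 2012.

[4] Y. Li, T. Huang, X. Xu, Y. Liu, L. Wang, and Y. C. Eldar, "Phase transitions in frequency agile radar using compressed sensing," *IEEE Trans. Signal Process.*, vol. 69, pp. 4801–4818, 2021.

[5] L. Wang, T. Huang, and Y. Liu, "Randomized stepped frequency radars exploiting block sparsity of extended targets: A theoretical analysis," *IEEE Trans. Signal Process.*, vol. 69, pp. 1378–1393, 2021. See also arXiv:1908.02929.

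[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[7] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, no. 8, pp. 3075–3085, 2009.

[8] D. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," arXiv:1111.1041.

[9] H. Monajemi and D. L. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," arXiv:1702.03062.

[10] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 505–519, 2010.

[11] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272.

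[12] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[13] P. Erdős and A. Rényi, "On a classical problem of probability theory," *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, vol. 6, pp. 215–220, 1961.

[14] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Commun. Pure Appl. Math.*, vol. 62, no. 12, pp. 1707–1739, 2009.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[16] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Berlin, Germany: Springer, 1986.
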